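\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Prune}{\mathrm{Prune}}
\newcommand{\Ideal}{\mathrm{Ideal}}
\newcommand{\Flow}{\mathrm{Flow}}
\newcommand{\Cut}{\mathrm{Cut}}

\title{Minimum-Cut Pruning for Graph Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgraph features make a metric between graphs easy to interpret, but they are too numerous to enumerate.
The interpretable graph metric learning (IGML) of Yoshida, Takeuchi and Karasuyama therefore relies on a safe pruning rule, which discards a subtree of the mining tree when an upper bound on its dual constraints is small.
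This bound can exceed the best possible one by an arbitrarily large factor.
We propose a rule, named \emph{cut pruning} (CP), that solves at most two minimum-cut problems per node and prunes every node that the earlier rule prunes.
For $c$ classes, its criterion is at most $c/2$ times the best bound obtainable from the node's features and the safe sphere, plus one quarter of the radius term of the earlier criterion.
In particular, for two-class working set pruning it is exactly the best such bound.
Neither $c/2$ nor $1/4$ can be improved in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$ together with the Unique Games Conjecture and the Small-Set Expansion Hypothesis, respectively.
We also construct datasets on which CP visits linearly many nodes, while the earlier rule visits exponentially many with every safe sphere.
\end{abstract}

\section{Introduction}

Molecules, proteins and many other objects are naturally described by graphs.
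When such objects are classified, one often wants to know which sub-structures separate the classes.
\citet{yoshida2020} addressed this need with \emph{interpretable graph metric learning} (IGML), which learns a sparse weighted distance over all connected subgraphs of the training data.

The number of weights in IGML is exponential in the size of the graphs.
The result that makes training possible is the \emph{safe pruning} (SP) rule \citep[Theorem~4.5]{yoshida2020}.
Given a sphere with center $\bm q$ and radius $r$ that contains the dual solution, it computes at a node $k$ of the mining tree a number
\[
 \Prune(k|\bm q,r)=a_k(\bm q)+r\,b_k ,
\]
and removes the subtree of $k$ if this number is at most the regularization parameter $\lambda$.
However, $\Prune$ takes the worst case separately for each pair of samples, or for each sample and its neighbors.
These worst cases may require the same graph both to contain and not to contain a subgraph, and no approximation guarantee holds.

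We propose a rule, named \emph{cut pruning} (CP), that treats all pairs jointly.
Let $\Ideal(k|\bm q,r)$ be the smallest bound that can be deduced from the sphere and the features of node $k$ (Section~\ref{ssec:criteria}).
Our main result, Theorem~\ref{thm:CP}, gives a polynomial-time criterion $\Cut$ such that, for $c$ classes,
\begin{equation}\label{eq:main}
 \Ideal(k|\bm q,r)\ \le\ \Cut(k|\bm q,r)\ \le\
 \min\Bigl\{\Prune(k|\bm q,r),\ \ \frac c2\,\Ideal(k|\bm q,r)+\frac14\,r\,b_k\Bigr\}.
\end{equation}
Two facts are behind \eqref{eq:main}.
First, the sign with which a pair enters the dual constraint is determined by the class labels.
For two classes, this turns a maximum-cut problem with signed weights into a minimum-cut problem.
Second, the dual variables are non-negative, and this allows the sphere to be absorbed into the weights without changing any sign.

CP has the following properties.
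\begin{itemize}
 \item It is safe and never weaker than SP. It accepts any safe sphere with a non-negative center, and it covers both indicator and frequency features.
 \item For two classes and $r=0$, as in working set pruning, it visits on every dataset the fewest nodes possible for a criterion that uses the same information (Theorem~\ref{thm:WP}). All nine graph benchmarks in the accuracy comparison of \citet{yoshida2020} have two classes.
 \item Under standard complexity hypotheses, each constant in \eqref{eq:main} is optimal, however large the other is allowed to be (Theorem~\ref{thm:hard}).
 \item Its advantage over SP can be exponential, even if SP is given the exact dual solution (Theorem~\ref{thm:sep}). The same gain therefore cannot be obtained from a smaller sphere.
\end{itemize}

Section~\ref{sec:related} discusses earlier studies, and Section~\ref{sec:form} formulates the pruning problem.
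Section~\ref{sec:rule} derives CP and its guarantees, and Section~\ref{sec:alg} describes its computation.
Two extensions appear in Section~\ref{sec:ext}, and Section~\ref{sec:eval} compares the numbers of visited nodes.

\section{Related Work}\label{sec:related}

Pruning a mining tree by an optimality condition was first developed for linear models.
It has been combined with boosting \citep{kudo2004,saigo2009}, safe screening \citep{nakagawa2016,yoshida2023} and working sets \citep{lemorvan2018}.
In these models the dual constraint is linear in the feature vector, so for a fixed dual vector the worst descendant is found one sample at a time.
In metric learning the constraint is an indefinite quadratic form.
\citet{kong2010} bounded a quadratic subgraph score by dropping the negative entries of its matrix.
The closest work is \citet{yoshida2020}, whose Lemmas~4.1 and~4.2 are, to our knowledge, still the tightest published pruning bounds for IGML.

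Safe screening originates with \citet{elghaoui2010}, and much of its progress has come from smaller regions for the dual solution.
Examples are the gap sphere \citep{fercoq2015}, dynamic Sasvi \citep{yamada2021} and the RYU ball \citep{tran2023}.
\citet{yoshida2023} prune with two spheres by taking the smaller of the two resulting criteria.
These studies improve the input of a criterion, whereas we improve the criterion itself, so their spheres can be used with ours.

Our tools come from combinatorial optimization.
Switching a balanced signed graph goes back to \citet{harary1953}.
The reduction of suitable binary quadratic problems to minimum cuts is due to \citet{picard1975}; see \citet{ishikawa2003} for ordered labels.
Relaxing a general problem by doubling its variables is the idea of roof duality \citep{hammer1984,boros2002}.
Our factor $c/2$ parallels the approximation of \citet{hochbaum1983} for independent sets in $c$-colored graphs, which \citet{feige2011} showed to be optimal.
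Our lower bounds reduce from that problem and from the expansion problem of \citet{raghavendra2012}.
The contributions of this paper are the criterion, including its treatment of the sphere, the guarantee \eqref{eq:main}, the matching reductions, and the exponential separation.

\section{Formulation of the Pruning Problem}\label{sec:form}

\subsection{Optimization Problem}

We recall the setting of \citet{yoshida2020}.
The data are graphs $G_1,\dots,G_n$ with labels $y_i\in[c]\coloneqq\{1,\dots,c\}$, where $c\ge2$.
Each sample $i$ comes with a set $\cS_i$ of $K$ other samples from its own class and a set $\cD_i$ of $K$ samples from different classes.
We regard these sets as part of the input, and write
\[
 \cS\coloneqq\{(i,j)\mid j\in\cS_i\},\qquad
 \cD\coloneqq\{(i,l)\mid l\in\cD_i\},\qquad
 \cE\coloneqq\cD\cup\cS .
\]
Let $s_e=1$ for $e\in\cD$ and $s_e=-1$ for $e\in\cS$.

Let $H_1,\dots,H_p$ be the connected subgraphs that occur in the data.
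The frequency $\#(H\sqsubseteq G)$ is the largest number of vertex-disjoint copies of $H$ in $G$.
The features are $x_{i,k}=g(\#(H_k\sqsubseteq G_i))$ for a non-negative, non-decreasing function $g$.
We assume $g(0)=0$, because subtracting $g(0)$ leaves the learning problem unchanged and does not increase $\Prune$.
The features are \emph{binary} if $g(x)=1_{x>0}$.

Define $\bm C\in\mathbb R^{p\times\cE}$ by $C_{k,e}=s_e(x_{i,k}-x_{j,k})^2$ for $e=(i,j)$.
For thresholds $0\le U\le L$, put $t_e=L$ on $\cD$ and $t_e=-U$ on $\cS$.
With $\lambda,\eta>0$, IGML solves
\[
 \min_{\bm m\ge\bm0}\ \bigl\|[\bm t-\bm C^\top\bm m]_+\bigr\|_2^2
 +\lambda\Bigl(\|\bm m\|_1+\frac\eta2\|\bm m\|_2^2\Bigr).
\]
The unique primal and dual solutions are characterized by the Karush--Kuhn--Tucker conditions
\begin{equation}\label{eq:kkt}
 \bm\alpha^\star=2[\bm t-\bm C^\top\bm m^\star]_+,\qquad
 \bm m^\star=\frac1{\lambda\eta}[\bm C\bm\alpha^\star-\lambda\bm1]_+ .
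\end{equation}
Thus $m_k^\star=0$ if and only if $\bm C_{k,:}\bm\alpha^\star\le\lambda$.
We write $\lambda_{\max}$ for the least $\lambda$ with $\bm m^\star=\bm0$.

\subsection{Pruning Criteria}\label{ssec:criteria}

A \emph{mining tree} has the subgraphs as its nodes.
The single vertices form the first level, and every other subgraph is obtained from its parent by adding one edge.
We write $k'\supseteq k$ if $k'$ is $k$ or a descendant of $k$.
Frequencies do not increase down the tree, so the feature vector $(x_{i,k'})_{i\in[n]}$ of any $k'\supseteq k$ belongs to
\[
 \cZ_k\coloneqq\prod_{i\in[n]}\bigl\{g(0),g(1),\dots,g(\#(H_k\sqsubseteq G_i))\bigr\}.
\]
If this vector is $\bm z$, then $\bm C_{k',:}\bm\alpha=f_{\bm\alpha}(\bm z)$, where
\[
 f_{\bm\alpha}(\bm z)\coloneqq\sum_{e=(i,j)\in\cE}s_e\alpha_e(z_i-z_j)^2 .
\]

For $\bm q\ge\bm0$ and $r\ge0$, let $\cB\coloneqq\{\bm\alpha\ge\bm0\mid\|\bm\alpha-\bm q\|_2\le r\}$.
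The sphere $(\bm q,r)$ is \emph{safe} if $\|\bm\alpha^\star-\bm q\|_2\le r$, in which case $\bm\alpha^\star\in\cB$.
A \emph{local criterion} is a non-negative function $\Psi$ of $g$, the labels, the pairs, the frequencies of $H_k$, $\bm q$ and $r$, such that for every dataset and mining tree
\[
 \bm C_{k',:}\bm\alpha\le\Psi\qquad\text{for all }k'\supseteq k\text{ and }\bm\alpha\in\cB .
\]
For a safe sphere, $\Psi\le\lambda$ implies $m^\star_{k'}=0$ for all $k'\supseteq k$.

The SP rule uses the local criterion $\Prune(k|\bm q,r)=a_k(\bm q)+rb_k$, where
\[
 h_{ij}\coloneqq\max\{x_{i,k},x_{j,k}\}^2,\qquad
 b_k\coloneqq\Bigl(\sum_{e\in\cE}h_e^2\Bigr)^{1/2},\qquad
 a_k(\bm q)\coloneqq\sum_{e\in\cD}q_eh_e .
\]
For binary features, $a_k$ instead denotes the tighter expression of \citet[Lemma~4.2]{yoshida2020}:
\begin{equation}\label{eq:abin}
 a_k(\bm q)\coloneqq\sum_{i\in[n]}\max\Bigl\{\sum_{l\in\cD_i}q_{il}x_{l,k},\
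 x_{i,k}\Bigl[\sum_{l\in\cD_i}q_{il}-\sum_{j\in\cS_i}q_{ij}(1-x_{j,k})\Bigr]\Bigr\}.
\end{equation}
We compare all criteria with the following one.

\begin{lemma}\label{lmm:ideal}
The pointwise smallest local criterion is
\[
 \Ideal(k|\bm q,r)\coloneqq\max_{\bm z\in\cZ_k}\ \max_{\bm\alpha\in\cB}\ f_{\bm\alpha}(\bm z).
\]
\end{lemma}
\noindent
$\Prune$ is not within any finite factor of $\Ideal$.
For example, let the features be binary and let $H_k$ occur only in $G_i$.
Let $\bm q$ equal $1$ on one pair $(l,i)\in\cD$ and one pair $(i,j)\in\cS$, and $0$ elsewhere.
Then $\Ideal(k|\bm q,0)=0$ and $\Prune(k|\bm q,0)=1$.

\section{Creating a Tight Pruning Rule}\label{sec:rule}

We first bound a subtree for a single dual vector, and then reduce a sphere to that case.
Proofs are deferred to the appendix.

\subsection{Flow Bound for a Fixed Dual Vector}

We use two copies of the feature vector.
Pairs in $\cS$ compare entries of the same copy, and pairs in $\cD$ compare entries of different copies.
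For $\bm w\ge\bm0$, define
\begin{align*}
 F_{\bm w}(\bm z,\bm z')&\coloneqq
 \frac12\sum_{(i,l)\in\cD}w_{il}\bigl[(z_i-z'_l)^2+(z'_i-z_l)^2\bigr]
 -\frac12\sum_{(i,j)\in\cS}w_{ij}\bigl[(z_i-z_j)^2+(z'_i-z'_j)^2\bigr],\\
 \Flow(k|\bm w)&\coloneqq\max_{\bm z,\bm z'\in\cZ_k}F_{\bm w}(\bm z,\bm z').
\end{align*}
Let $n_i$ be the number of distinct positive values that the $i$-th coordinate takes on $\cZ_k$.
It is at most the number of vertices of $G_i$, and at most $1$ for binary features.

\begin{lemma}\label{lmm:flow}
For every $\bm w\ge\bm0$, the following hold.
\begin{itemize}
 \item[(i)] $\Flow(k|\bm w)$ is obtained from one minimum cut in a network with $2+2\sum_in_i$ vertices and $O\bigl(\sum_in_i+\sum_{(i,j)\in\cE}n_in_j\bigr)$ arcs.
 \item[(ii)] $\Ideal(k|\bm w,0)\le\Flow(k|\bm w)\le\frac c2\,\Ideal(k|\bm w,0)$.
 \item[(iii)] $\Flow(k|\bm w)\le a_k(\bm w)$.
\end{itemize}
\end{lemma}
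\noindent
In particular, the doubling loses nothing when $c=2$.

\subsection{Safe Cut Pruning}

\subsubsection{Rule for a Single $\lambda$}

For a multiplier $\theta>0$, we shift the center of the sphere as follows:
\[
 w_e^\theta\coloneqq
 \begin{cases}
  q_e+\theta h_e/2, & e\in\cD,\\
  q_e-\theta h_e/2, & e\in\cS,\ q_e\ge\theta h_e,\\
  q_e^2/(2\theta h_e), & e\in\cS,\ q_e<\theta h_e .
 \end{cases}
\]

\begin{lemma}\label{lmm:shift}
We have $\bm w^\theta\ge\bm0$ and $0\le s_e(w_e^\theta-q_e)\le\theta h_e/2$ for all $e\in\cE$.
Moreover, for all $\bm\alpha\ge\bm0$ and $\bm z\in\cZ_k$,
\[
 f_{\bm\alpha}(\bm z)\le f_{\bm w^\theta}(\bm z)+\frac{\|\bm\alpha-\bm q\|_2^2}{2\theta}.
\]
\end{lemma}
\noindent
The third case in the definition of $\bm w^\theta$ comes from the constraint $\bm\alpha\ge\bm0$.
Without it the shifted weights could be negative, and Lemma~\ref{lmm:flow} would not apply.

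Our criterion is
\[
 \Cut(k|\bm q,r)\coloneqq
 \min_{\theta\in\{r/b_k,\ 2r/b_k\}}\Bigl\{\Flow(k|\bm w^\theta)+\frac{r^2}{2\theta}\Bigr\}
 \qquad\text{if }rb_k>0,
\]
and $\Cut(k|\bm q,r)\coloneqq\Flow(k|\bm q)$ if $rb_k=0$.

\begin{theorem}[CP Rule]\label{thm:CP}
For every node $k$, $\bm q\ge\bm0$ and $r\ge0$,
\begin{align}
 \Ideal(k|\bm q,r)\le\Cut(k|\bm q,r)&\le\Flow(k|\bm q)+rb_k\le\Prune(k|\bm q,r),\label{eq:dom}\\
 \Cut(k|\bm q,r)&\le\frac c2\,\Ideal(k|\bm q,r)+\frac14\,rb_k.\label{eq:apx}
\end{align}
In particular, if the sphere $(\bm q,r)$ is safe, then
\[
 \Cut(k|\bm q,r)\le\lambda\ \Rightarrow\ m^\star_{k'}=0\quad\text{for all }k'\supseteq k .
\]
\end{theorem}
\noindent
The multiplier $r/b_k$ gives the comparison with SP.
The multiplier $2r/b_k$ gives \eqref{eq:apx}, because the corresponding $\bm w^\theta$ is still a point of $\cB$.

\subsubsection{Range-based Cut Pruning}

Suppose that $\bm\alpha_0\ge\bm0$ is within distance $\epsilon$ of the dual solution for $\lambda_0$.
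By \citet[Theorem~4.3]{yoshida2020}, for each $\lambda\in(0,\lambda_0]$ the sphere
\begin{equation}\label{eq:rrpb}
 \bm q_\lambda=\frac{\lambda_0+\lambda}{2\lambda_0}\bm\alpha_0,\qquad
 r_\lambda=\frac{\lambda_0-\lambda}{2\lambda_0}\|\bm\alpha_0\|_2+\epsilon
\end{equation}
is safe for $\lambda$.

\begin{theorem}[Range-based CP]\label{thm:RCP}
If $0<\lambda_1\le\lambda_0$ and $\Cut(k|\bm q_{\lambda_1},r_{\lambda_1})\le\lambda_1$, then $m^\star_{k'}=0$ for all $k'\supseteq k$ and all $\lambda\in[\lambda_1,\lambda_0]$.
\end{theorem}
\noindent
The range-based rules of \citet[Theorems~4.7 and~4.8]{yoshida2020} certify the values $\lambda\le\lambda_0$ with $\Prune(k|\bm q_\lambda,r_\lambda)\le\lambda$.
By \eqref{eq:dom}, each such value can serve as $\lambda_1$, so our range contains theirs.

\subsection{Working Set Pruning}

The working set method needs the set $\{k\mid\bm C_{k,:}\bm\alpha>\lambda\}$ for the current dual vector $\bm\alpha$.
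This is the case $\bm q=\bm\alpha$, $r=0$.
We say that a traversal \emph{visits} a node when it evaluates the criterion there.
It \emph{expands} the node, and visits its children, when the value exceeds $\lambda$.

\begin{theorem}[Optimal Traversal]\label{thm:WP}
Fix a dataset, a mining tree, $\bm q\ge\bm0$, $r\ge0$ and $\lambda>0$.
\begin{itemize}
 \item[(i)] Every local criterion expands all nodes with $\Ideal(k|\bm q,r)>\lambda$.
 CP expands only nodes with $\Ideal(k|\bm q,r)>\frac2c(\lambda-\frac14rb_k)$.
 Hence, if $c=2$ and $r=0$, every node visited by CP is visited under every local criterion.
 \item[(ii)] Let $c=2$, let the features be binary, and put $\cA_y\coloneqq\{i\mid y_i=y,\ x_{i,k}=0\}$. Then
 \[
  \Cut(k|\bm q,0)=\Ideal(k|\bm q,0)=\sum_{e\in\cD}q_e\ -
  \min_{\cA_1\subseteq T\subseteq[n]\setminus\cA_2}\ \sum_{e\in\partial T}q_e ,
 \]
 where $\partial T$ is the set of pairs in $\cE$ with exactly one end in $T$.
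\end{itemize}
\end{theorem}
\noindent
Part (ii) bears on an open problem of \citet{yoshida2020}, who found pruning ineffective when many subgraphs are shared by all samples.
If $H_k$ occurs in every graph of one class, the minimum in (ii) is zero.
Then $\Ideal$ equals $\sum_{e\in\cD}q_e$, which bounds $\bm C_{k',:}\bm q$ over the entire tree.
No local criterion can prune such a node unless the working set is empty, so further information about the graphs is necessary in that case.

\subsection{Optimality of the Constants}

The next theorem uses the Unique Games Conjecture (UGC) and the Small-Set Expansion Hypothesis (SSEH).
The two published consequences that we need are stated in Appendix~\ref{app:hard}.

\begin{theorem}[Hardness]\label{thm:hard}
Let the features be binary, and fix $c$, $K$, $\varepsilon\in(0,\frac14)$ and $\kappa\ge1$.
\begin{itemize}
 \item[(i)] Let $c\ge3$ and $K\ge1$. If UGC holds and $\mathrm P\ne\mathrm{NP}$, no polynomial-time local criterion always satisfies
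 $\Psi\le(\frac c2-\varepsilon)\,\Ideal+\kappa\,rb_k$.
 \item[(ii)] Let $c\ge2$ and $K\ge2$. If SSEH holds and $\mathrm P\ne\mathrm{NP}$, no polynomial-time local criterion always satisfies
 $\Psi\le\kappa\,\Ideal+(\frac14-\varepsilon)\,rb_k$.
 \item[(iii)] Let $c\ge2$ and $K\ge2$. Deciding whether $\Ideal(k|\bm q,r)\le\lambda$ is NP-hard.
\end{itemize}
\end{theorem}
\noindent
For $c=2$, the factor $c/2=1$ is optimal by Lemma~\ref{lmm:ideal}.
A recent preprint announces a proof of UGC \citep{openai2026}.
We do not use it, but it would leave $\mathrm P\ne\mathrm{NP}$ as the only hypothesis in (i).

\section{Algorithm and Computations}\label{sec:alg}

Algorithm~\ref{alg:cp} replaces the pruning test in the traversal of IGML; the solver is unchanged.
By \eqref{eq:dom}, line~1 does not alter the answer.
It ensures that cuts are computed only at nodes that SP would expand.

\begin{algorithm}[h]
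\DontPrintSemicolon
\caption{Cut pruning test at node $k$ for $(\bm q,r,\lambda)$}\label{alg:cp}
\lIf{$\Prune(k|\bm q,r)\le\lambda$}{\Return true}
\lIf{$rb_k=0$}{\Return whether $\Flow(k|\bm q)\le\lambda$}
\For{$\theta\in\{r/b_k,\ 2r/b_k\}$}{
 \lIf{$\Flow(k|\bm w^\theta)+r^2/(2\theta)\le\lambda$}{\Return true}
}
\Return false\;
\end{algorithm}

The test needs one square root and at most two maximum flows, which are computable in strongly polynomial time \citep{goldberg1988}.
For rational data all numbers lie in $\mathbb Q(b_k)$, so the test can be carried out exactly.

For binary features, suppose that $H_k$ occurs in $\sigma$ graphs.
The network then has $2\sigma+2$ vertices and $O(K\sigma)$ arcs.
It is built in $O(nK)$ time, which is also the cost of evaluating $\Prune$.
Rounding $\bm w^\theta$ to a grid, upward on $\cD$ and downward on $\cS$, can only increase $\Flow$ and thus preserves safety.
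For polynomially bounded integer capacities, the randomized algorithm of \citet{chen2022} finds the flow in time $(K\sigma)^{1+o(1)}$.

\section{Extensions}\label{sec:ext}

\subsection{Application to Other Structured Data}

The proof of Theorem~\ref{thm:CP} uses only that descendant feature vectors lie in a product of finite sets, the $i$-th of which has minimum $0$ and maximum $x_{i,k}$.
The theorem therefore also holds for the itemset and sequence features of \citet[Section~6.1]{yoshida2020}.

\subsection{Triplet Loss}

With the triplet loss there is a dual variable $\alpha_{ijl}\ge0$ for each selected triplet with $y_i=y_j\ne y_l$.
The left-hand side of the dual constraint for a feature vector $\bm z$ is
\[
 \sum_{(i,j,l)}\alpha_{ijl}\bigl[(z_i-z_l)^2-(z_i-z_j)^2\bigr]=f_{\bm w}(\bm z),
 \qquad w_{il}=\sum_j\alpha_{ijl},\quad w_{ij}=\sum_l\alpha_{ijl}.
\]
The proof of Lemma~\ref{lmm:flow} does not use the sizes of $\cS_i$ and $\cD_i$.
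Hence $\Flow(k|\bm w)$ is a working set criterion for this loss that is optimal for two classes and within a factor $c/2$ in general.

\section{Evaluating Computational Efficiency}\label{sec:eval}

We compare the two rules on explicit instances of IGML, using their actual dual solutions.

\begin{theorem}[Exponential Separation]\label{thm:sep}
For every $n$ divisible by $40$, there is a two-class instance with $n$ vertex-labeled trees of at most $n/4+1$ vertices, binary features and $K=1$, such that the following hold for every mining tree.
\begin{itemize}
 \item[(i)] For every $\lambda\in(0,\lambda_{\max}/9]$ and every safe sphere, including $(\bm\alpha^\star,0)$, SP expands at least $10^{n/40}$ nodes with pairwise different feature vectors.
 \item[(ii)] For every $\lambda_0\in(0,\lambda_{\max}]$ and $\lambda\in[0.9\lambda_0,\lambda_0]$, CP with the sphere \eqref{eq:rrpb} and $\epsilon=0$ visits at most $n/4+4$ nodes.
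\end{itemize}
\end{theorem}
\noindent
Part (i) applies to the gap sphere, to the RYU ball, and to the minimum of $\Prune$ over any collection of safe spheres, since the same nodes are expanded for all of them.
Merging subgraphs with equal feature vectors does not help either.
Part (ii) covers every step of the path used by \citet{yoshida2020}, on which consecutive values of $\lambda$ have ratio about $0.95$.

\section{Conclusions}

We proposed cut pruning for graph metric learning.
It dominates the safe pruning rule of IGML, is the best local criterion for two-class working set pruning, and has conditionally optimal constants in general.
It can reduce an exponential traversal to a linear one, although it does not make every traversal polynomial.
Our study is theoretical.
Since a test can cost two maximum flows, the net effect on running time for benchmark data remains to be measured.

\begin{thebibliography}{99}\small
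\bibitem[Boros and Hammer(2002)]{boros2002} E.~Boros and P.~L. Hammer. Pseudo-Boolean optimization. \emph{Discrete Applied Mathematics}, 123, 2002.
\bibitem[Chen et~al.(2022)]{chen2022} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022.
\bibitem[El~Ghaoui et~al.(2010)]{elghaoui2010} L.~El~Ghaoui, V.~Viallon, and T.~Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.
\bibitem[Feige and Reichman(2011)]{feige2011} U.~Feige and D.~Reichman. Recoverable values for independent sets. arXiv:1103.5609, 2011.
\bibitem[Fercoq et~al.(2015)]{fercoq2015} O.~Fercoq, A.~Gramfort, and J.~Salmon. Mind the duality gap: safer rules for the Lasso. In \emph{ICML}, 2015.
\bibitem[Garey et~al.(1976)]{garey1976} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.
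\bibitem[Goldberg and Tarjan(1988)]{goldberg1988} A.~V. Goldberg and R.~E. Tarjan. A new approach to the maximum-flow problem. \emph{Journal of the ACM}, 35, 1988.
\bibitem[Hammer et~al.(1984)]{hammer1984} P.~L. Hammer, P.~Hansen, and B.~Simeone. Roof duality, complementation and persistency in quadratic 0--1 optimization. \emph{Mathematical Programming}, 28, 1984.
\bibitem[Harary(1953)]{harary1953} F.~Harary. On the notion of balance of a signed graph. \emph{Michigan Mathematical Journal}, 2, 1953.
\bibitem[Hochbaum(1983)]{hochbaum1983} D.~S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. \emph{Discrete Applied Mathematics}, 6, 1983.
\bibitem[Ishikawa(2003)]{ishikawa2003} H.~Ishikawa. Exact optimization for Markov random fields with convex priors. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 25, 2003.
\bibitem[Khot and Regev(2008)]{khot2008} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences}, 74, 2008.
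\bibitem[Kong and Yu(2010)]{kong2010} X.~Kong and P.~S. Yu. Semi-supervised feature selection for graph classification. In \emph{KDD}, 2010.
\bibitem[Kudo et~al.(2004)]{kudo2004} T.~Kudo, E.~Maeda, and Y.~Matsumoto. An application of boosting to graph classification. In \emph{NIPS}, 2004.
\bibitem[Le~Morvan and Vert(2018)]{lemorvan2018} M.~Le~Morvan and J.-P. Vert. WHInter: a working set algorithm for high-dimensional sparse second order interaction models. In \emph{ICML}, 2018.
\bibitem[Nakagawa et~al.(2016)]{nakagawa2016} K.~Nakagawa, S.~Suzumura, M.~Karasuyama, K.~Tsuda, and I.~Takeuchi. Safe pattern pruning: an efficient approach for predictive pattern mining. In \emph{KDD}, 2016.
\bibitem[OpenAI(2026)]{openai2026} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
\bibitem[Picard and Ratliff(1975)]{picard1975} J.-C. Picard and H.~D. Ratliff. Minimum cuts and related problems. \emph{Networks}, 5, 1975.
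\bibitem[Raghavendra et~al.(2012)]{raghavendra2012} P.~Raghavendra, D.~Steurer, and M.~Tulsiani. Reductions between expansion problems. In \emph{CCC}, 2012. Theorem numbers refer to arXiv:1011.2586.
\bibitem[Saigo et~al.(2009)]{saigo2009} H.~Saigo, S.~Nowozin, T.~Kadowaki, T.~Kudo, and K.~Tsuda. gBoost: a mathematical programming approach to graph classification and regression. \emph{Machine Learning}, 75, 2009.
\bibitem[Tran et~al.(2023)]{tran2023} T.-L. Tran, C.~Elvira, H.-P. Dang, and C.~Herzet. One to beat them all: ``RYU'', a unifying framework for the construction of safe balls. arXiv:2312.00640, 2023.
\bibitem[Yamada and Yamada(2021)]{yamada2021} H.~Yamada and M.~Yamada. Dynamic Sasvi: strong safe screening for norm-regularized least squares. arXiv:2102.04108, 2021.
\bibitem[Yoshida et~al.(2020)]{yoshida2020} Tomoki Yoshida, I.~Takeuchi, and M.~Karasuyama. Distance metric learning for graph structured data. arXiv:2002.00727, 2020.
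\bibitem[Yoshida et~al.(2023)]{yoshida2023} Takumi Yoshida, H.~Hanada, K.~Nakagawa, K.~Taji, K.~Tsuda, and I.~Takeuchi. Efficient model selection for predictive pattern mining model by safe pattern pruning. arXiv:2306.13561, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lmm:ideal}}

$\Ideal$ is a local criterion because $\cZ_k$ contains $\bm0$ and all descendant feature vectors.

Conversely, fix frequencies $\nu_i$ and a vector $\bm z\ne\bm0$ with $z_i=g(\nu'_i)$ and $0\le\nu'_i\le\nu_i$.
Let $G_i$ be a star with center labeled $\mathsf o$ and $\nu_i$ leaves labeled $\mathsf a$, and attach a new vertex labeled $\mathsf b$ to each of $\nu'_i$ of these leaves.
The vertex $\mathsf a$ has frequencies $\nu_i$, and the edge $\mathsf{ab}$ has frequencies $\nu'_i$.
Take a mining tree in which $\mathsf{ab}$ is a child of $\mathsf a$.
It shows that every local criterion satisfies $\Psi\ge f_{\bm\alpha}(\bm z)$ for all $\bm\alpha\in\cB$.
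For $\bm z=\bm0$ the same inequality follows from $\Psi\ge0$. \qed

\section{Proof of Lemma~\ref{lmm:flow}}

\paragraph{(i)}
Let $0=\gamma_0<\gamma_1<\cdots$ be the distinct values of $g$, so that the $i$-th coordinate ranges over $\gamma_0,\dots,\gamma_{n_i}$.
For $\tau\in[n_i]$, introduce the bits $\xi_{i\tau}=1_{z_i\ge\gamma_\tau}$ and $\zeta_{i\tau}=1_{z'_i<\gamma_\tau}$.
The pairs $(\bm z,\bm z')\in\cZ_k^2$ correspond bijectively to the bit assignments satisfying
\begin{equation}\label{eq:chain}
 \xi_{i,\tau+1}\le\xi_{i\tau},\qquad\zeta_{i\tau}\le\zeta_{i,\tau+1}\qquad(1\le\tau<n_i).
\end{equation}
For $\ell\in\{1,2\}$, we have
\[
 z_i^\ell=\sum_{\tau\in[n_i]}(\gamma_\tau^\ell-\gamma_{\tau-1}^\ell)\,\xi_{i\tau},\qquad
 (z'_i)^\ell=\sum_{\tau\in[n_i]}(\gamma_\tau^\ell-\gamma_{\tau-1}^\ell)(1-\zeta_{i\tau}).
\]
Thus, after expanding $-F_{\bm w}$, all squares of single coordinates are affine in the bits.
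The remaining terms are $w_{il}(z_iz'_l+z'_iz_l)$ for $(i,l)\in\cD$ and $-w_{ij}(z_iz_j+z'_iz'_j)$ for $(i,j)\in\cS$.
The bits enter $\bm z$ with positive coefficients and $\bm z'$ with negative coefficients.
Hence every product of two bits $u,v$ has a non-positive coefficient, and a pair $(i,j)$ produces at most $2n_in_j$ such products.
Using $-uv=u(1-v)-u$, we can write
\[
 -F_{\bm w}=\beta_0+\sum_u\beta_uu+\sum_{(u,v)}\omega_{uv}\,u(1-v),\qquad\omega_{uv}\ge0 .
\]

Create a source, a sink and one vertex for each bit, and give a bit the value $1$ when it is on the source side.
Add an arc $u\to v$ of capacity $\omega_{uv}$ for each term of the last sum.
If $\beta_u>0$, add an arc of capacity $\beta_u$ from $u$ to the sink.
If $\beta_u<0$, add an arc of capacity $-\beta_u$ from the source to $u$.
For each constraint $u\le v$ in \eqref{eq:chain}, add an arc $u\to v$ of infinite capacity.
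The finite cuts are exactly the assignments satisfying \eqref{eq:chain}, and their capacities are $-F_{\bm w}-\beta_0-\sum_u\min\{\beta_u,0\}$.
A minimum cut therefore maximizes $F_{\bm w}$.

\paragraph{(ii)}
The first inequality follows from $F_{\bm w}(\bm z,\bm z)=f_{\bm w}(\bm z)$.
For the second, define
\[
 A(\bm z)\coloneqq\sum_{(i,l)\in\cD}w_{il}(z_i^2+z_l^2)-\sum_{(i,j)\in\cS}w_{ij}(z_i-z_j)^2,\qquad
 B(\bm z,\bm z')\coloneqq\sum_{(i,l)\in\cD}w_{il}(z_iz'_l+z'_iz_l).
\]
Then $f_{\bm w}(\bm z)=A(\bm z)-B(\bm z,\bm z)$ and $2F_{\bm w}(\bm z,\bm z')=A(\bm z)+A(\bm z')-2B(\bm z,\bm z')$.

Let $\bm z^{[y]}$ be $\bm z$ with all entries outside class $y$ set to zero.
Pairs in $\cS$ stay within a class, so $A(\bm z)=\sum_yA(\bm z^{[y]})$.
Pairs in $\cD$ join different classes, so $B(\bm z^{[y]},\bm z^{[y]})=0$.
Given $\bm z,\bm z'\in\cZ_k$, put $\bm v_y\coloneqq\bm z^{[y]}+\bm z'^{[y+1]}$, with class indices taken modulo $c$.
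The classes $y$ and $y+1$ differ, so $\bm v_y\in\cZ_k$ and
\[
 f_{\bm w}(\bm v_y)=A(\bm z^{[y]})+A(\bm z'^{[y+1]})-2B(\bm z^{[y]},\bm z'^{[y+1]}).
\]
All terms of $B(\bm z,\bm z')=\sum_{y,y'}B(\bm z^{[y]},\bm z'^{[y']})$ are non-negative.
Summing over $y$ therefore gives
\[
 c\cdot\Ideal(k|\bm w,0)\ge\sum_{y\in[c]}f_{\bm w}(\bm v_y)
 \ge A(\bm z)+A(\bm z')-2B(\bm z,\bm z')=2F_{\bm w}(\bm z,\bm z').
\]

\paragraph{(iii)}
In $F_{\bm w}$, each squared difference belonging to a pair $e$ lies in $[0,h_e]$.
This gives $F_{\bm w}\le\sum_{e\in\cD}w_eh_e$.

For binary features we apply the case distinction of \citet[Lemma~4.2]{yoshida2020} to each copy.
Write $2F_{\bm w}(\bm z,\bm z')=\sum_i[\chi_i(\bm z,\bm z')+\chi_i(\bm z',\bm z)]$, where
\[
 \chi_i(\bm z,\bm z')\coloneqq\sum_{l\in\cD_i}w_{il}(z_i-z'_l)^2-\sum_{j\in\cS_i}w_{ij}(z_i-z_j)^2 .
\]
If $z_i=0$, then $\chi_i(\bm z,\bm z')\le\sum_{l\in\cD_i}w_{il}x_{l,k}$.
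If $z_i=1$, then $x_{i,k}=1$ and $(z_i-z_j)^2\ge1-x_{j,k}$, so
$\chi_i(\bm z,\bm z')\le\sum_{l\in\cD_i}w_{il}-\sum_{j\in\cS_i}w_{ij}(1-x_{j,k})$.
In both cases $\chi_i$ is at most the $i$-th summand of \eqref{eq:abin} at $\bm w$.
Hence $F_{\bm w}\le a_k(\bm w)$. \qed

\section{Proof of Lemma~\ref{lmm:shift}}

The bounds on $w_e^\theta$ are immediate in the first two cases of its definition.
In the third case, $0\le w_e^\theta\le q_e$ and
\[
 \frac{\theta h_e}2-(q_e-w_e^\theta)=\frac{(\theta h_e-q_e)^2}{2\theta h_e}\ge0 .
\]

Fix $e\in\cE$, and for $d\ge0$ define
\[
 \psi(d)\coloneqq\max_{\alpha\ge0}\Bigl\{s_e\alpha d-\frac{(\alpha-q_e)^2}{2\theta}\Bigr\}
 =\frac{[q_e+s_e\theta d]_+^2-q_e^2}{2\theta}.
\]
The maximum is attained at $\alpha=[q_e+s_e\theta d]_+$.
The function $\psi$ is a maximum of affine functions, so it is convex, and $\psi(0)=0$ because $q_e\ge0$.
In the three cases of the definition of $w_e^\theta$, the value $\psi(h_e)$ is
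\[
 q_eh_e+\frac{\theta h_e^2}2,\qquad -q_eh_e+\frac{\theta h_e^2}2,\qquad -\frac{q_e^2}{2\theta},
\]
respectively.
Thus $\psi(h_e)=s_ew_e^\theta h_e$, and convexity gives $\psi(d)\le s_ew_e^\theta d$ on $[0,h_e]$.
Consequently,
\[
 s_e\alpha_ed\le s_ew_e^\theta d+\frac{(\alpha_e-q_e)^2}{2\theta}
 \qquad\text{for all }\alpha_e\ge0,\ d\in[0,h_e].
\]
Take $d=(z_i-z_j)^2$ for $e=(i,j)$ and sum over $e$. \qed

\section{Proof of Theorem~\ref{thm:CP} (CP Rule)}

If $b_k=0$, then $\cZ_k=\{\bm0\}$ and all quantities vanish.
If $r=0$, the inequalities are those of Lemma~\ref{lmm:flow}.
Assume now that $rb_k>0$.

For $\theta>0$, $\bm\alpha\in\cB$ and $\bm z\in\cZ_k$, Lemmas~\ref{lmm:shift} and~\ref{lmm:flow}(ii) give
\[
 f_{\bm\alpha}(\bm z)\le f_{\bm w^\theta}(\bm z)+\frac{r^2}{2\theta}
 \le\Flow(k|\bm w^\theta)+\frac{r^2}{2\theta}.
\]
Hence $\Ideal\le\Cut$.
Together with \eqref{eq:kkt}, this inequality also yields the pruning rule.

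Take $\theta=r/b_k$.
The function $F_{\bm w}$ is linear in $\bm w$, and the coefficient of $s_ew_e$ lies in $[0,h_e]$.
By Lemma~\ref{lmm:shift}, on $\cZ_k^2$ we have
\[
 F_{\bm w^\theta}-F_{\bm q}\le\sum_{e\in\cE}\frac{\theta h_e^2}2=\frac{rb_k}2 .
\]
Since also $r^2/(2\theta)=rb_k/2$, we obtain $\Cut\le\Flow(k|\bm q)+rb_k$.
Lemma~\ref{lmm:flow}(iii) completes the proof of \eqref{eq:dom}.

Take $\theta=2r/b_k$.
By Lemma~\ref{lmm:shift}, $\bm w^\theta\ge\bm0$ and $\|\bm w^\theta-\bm q\|_2\le\theta b_k/2=r$, so $\bm w^\theta\in\cB$.
Lemma~\ref{lmm:flow}(ii) then gives
\[
 \Flow(k|\bm w^\theta)\le\frac c2\,\Ideal(k|\bm w^\theta,0)\le\frac c2\,\Ideal(k|\bm q,r).
\]
Adding $r^2/(2\theta)=rb_k/4$ proves \eqref{eq:apx}. \qed

\section{Proof of Theorem~\ref{thm:RCP} (Range-based CP)}

Let $\lambda\in[\lambda_1,\lambda_0]$, and let $\bm\alpha^\star$ be the dual solution for $\lambda$.
From \eqref{eq:rrpb},
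\[
 \Bigl\|\frac{\bm q_{\lambda_1}}{\lambda_1}-\frac{\bm q_\lambda}{\lambda}\Bigr\|_2
 =\frac12\Bigl(\frac1{\lambda_1}-\frac1\lambda\Bigr)\|\bm\alpha_0\|_2
 \le\frac{r_{\lambda_1}}{\lambda_1}-\frac{r_\lambda}{\lambda}.
\]
Since $\|\bm\alpha^\star-\bm q_\lambda\|_2\le r_\lambda$, the triangle inequality gives
$\|(\lambda_1/\lambda)\bm\alpha^\star-\bm q_{\lambda_1}\|_2\le r_{\lambda_1}$.
By \eqref{eq:dom}, every $k'\supseteq k$ satisfies
$(\lambda_1/\lambda)\,\bm C_{k',:}\bm\alpha^\star\le\Cut(k|\bm q_{\lambda_1},r_{\lambda_1})\le\lambda_1$.
Thus $\bm C_{k',:}\bm\alpha^\star\le\lambda$ and $m^\star_{k'}=0$. \qed

\section{Proof of Theorem~\ref{thm:WP} (Optimal Traversal)}

\paragraph{(i)}
The sets $\cZ_k$ shrink down the tree, so $\Ideal$ does not increase.
If $\Ideal>\lambda$ at $k$, the same holds at all ancestors of $k$.
By Lemma~\ref{lmm:ideal}, no local criterion prunes any of these nodes.
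The statement about CP follows from \eqref{eq:apx}.

\paragraph{(ii)}
The first equality is Lemma~\ref{lmm:flow}(ii).
Map $\bm z\in\cZ_k$ to
\[
 T=\{i\mid y_i=1,\ z_i=0\}\cup\{i\mid y_i=2,\ z_i=1\}.
\]
This is a bijection onto the sets with $\cA_1\subseteq T\subseteq[n]\setminus\cA_2$.
For $e=(i,j)\in\cS$ we have $(z_i-z_j)^2=1_{e\in\partial T}$, and for $e=(i,l)\in\cD$ we have $(z_i-z_l)^2=1-1_{e\in\partial T}$.
Hence $f_{\bm q}(\bm z)=\sum_{e\in\cD}q_e-\sum_{e\in\partial T}q_e$. \qed

\section{Proof of Theorem~\ref{thm:hard} (Hardness)}\label{app:hard}

A sample is \emph{live} if its frequency at node $k$ is $1$; all other samples have frequency $0$.
In both constructions we add $K+1$ non-live \emph{dummy} samples to each of the $c$ classes.
After specifying some pairs and their weights $q_e$, we fill every set $\cS_i$ and $\cD_i$ up to size $K$ with dummies, using weight $0$.
The resulting input arises from a graph dataset, as in the proof of Lemma~\ref{lmm:ideal}.

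\subsection{Proof of (i)}

Let $\mathrm{is}(J)$ be the independence number of a graph $J$.
\citet{khot2008} proved that, under UGC, for every $\delta>0$ it is NP-hard to distinguish $N$-vertex graphs with $\mathrm{is}(J)\ge(\frac12-\delta)N$ from those with $\mathrm{is}(J)\le\delta N$.

We first pass to a colored graph, following \citet{feige2011}.
Let $\Gamma$ have vertex set $V(J)\times[c]$, where $(u,y)$ has color $y$.
Join $(u,y)$ and $(u',y')$ when $uu'$ is an edge of $J$ and $y\ne y'$.
Taking all copies of an independent set gives $\mathrm{is}(\Gamma)\ge c\cdot\mathrm{is}(J)$.
Conversely, given an independent set of $\Gamma$, the vertices of $J$ with at least two copies in it are independent in $J$.
Hence $\mathrm{is}(\Gamma)\le N+(c-1)\,\mathrm{is}(J)$.
In the two cases we therefore have
\begin{equation}\label{eq:isgap}
 \mathrm{is}(\Gamma)\ge c\bigl(\tfrac12-\delta\bigr)N
 \qquad\text{and}\qquad
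 \mathrm{is}(\Gamma)\le(1+c\delta)N ,
\end{equation}
respectively.

Make each vertex $v$ of $\Gamma$ a live sample whose class is its color.
Give it a $\cD$-pair of weight $1$ and an $\cS$-pair of weight $\deg v$, both leading to dummies.
For each edge $vv'$, add a live sample $\pi$ in the class of $v$, with pairs $(\pi,v)\in\cS$ and $(\pi,v')\in\cD$ of weight $1$.
These two pairs contribute $|z_\pi-z_{v'}|-|z_\pi-z_v|$ to $f_{\bm q}$.
The maximum over $z_\pi$ is attained at $z_\pi=z_v$ and equals $|z_v-z_{v'}|=z_v+z_{v'}-2z_vz_{v'}$.
Therefore
\[
 \Ideal(k|\bm q,0)=\max_{\bm z\in\{0,1\}^{V(\Gamma)}}
 \Bigl\{\sum_vz_v-2\sum_{vv'\in E(\Gamma)}z_vz_{v'}\Bigr\}=\mathrm{is}(\Gamma).
\]
The last equality holds because deselecting one of two adjacent selected vertices increases the objective.

Choose $\delta$ with $(\frac c2-\varepsilon)(1+c\delta)<c(\frac12-\delta)$.
A criterion as in (i), evaluated at $r=0$, would distinguish the cases in \eqref{eq:isgap}. \qed

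\subsection{A Construction for Positive Radius}

Let $(V,E)$ be a graph with rational edge weights $\omega\ge0$ and rational vertex masses $\mu\ge0$, where $\mu(V)\le1$.
Write $\omega(\partial T)$ for the weight of the edges leaving $T$, and put
\[
 \Lambda\coloneqq\max_{T\subseteq V}\bigl\{\sqrt{\mu(T)}-\mu(T)-\omega(\partial T)\bigr\}.
\]

\begin{lemma}\label{lmm:gadget}
Let $c,K\ge2$ and $\delta\in(0,1)$.
In time polynomial in the input size and $1/\delta$, one can construct a node with binary features and rational $\bm q,r$ such that
\[
 \Lambda\le\Ideal(k|\bm q,r)\le\Lambda+\sqrt\delta,\qquad rb_k\le\sqrt{1+\delta}.
\]
\end{lemma}

\begin{proof}
Let $M_0=2K(|V|+|E|)$, let $M$ be the least perfect square with $M\ge(|V|+M_0)/\delta$, and put $r=M^{-1/2}$.
Create the following samples.
\begin{itemize}
 \item Each $v\in V$ is a live sample of class $1$, with an $\cS$-pair of weight $\mu(v)$ to a dummy.
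 \item Each edge $vv'$ gives a live sample $\pi$ of class $1$, with $\cS$-pairs $(\pi,v)$ and $(\pi,v')$ of weight $\omega_{vv'}$.
 \item Each $v\in V$ has $\lceil M\mu(v)\rceil$ \emph{probes}. A probe is a non-live sample of class $2$ with a $\cD$-pair of weight $0$ to $v$.
\end{itemize}
A pair with a live end either is a probe pair or is one of the $M_0$ pairs whose first entry is live.
Hence $b_k^2\le M+|V|+M_0\le(1+\delta)M$.

Given $\bm z\in\cZ_k$, let $T=\{v\in V\mid z_v=1\}$.
Since $|z_\pi-z_v|+|z_\pi-z_{v'}|\ge|z_v-z_{v'}|$, we have
\begin{equation}\label{eq:center}
 f_{\bm q}(\bm z)\le-\mu(T)-\omega(\partial T).
\end{equation}
At most $M\mu(T)+|V|+M_0\le M(\mu(T)+\delta)$ pairs $(i,j)$ have $z_i\ne z_j$.
By the Cauchy--Schwarz inequality, $f_{\bm\alpha}(\bm z)\le f_{\bm q}(\bm z)+\sqrt{\mu(T)+\delta}$ for all $\bm\alpha\in\cB$.
This proves the upper bound.

Conversely, given $T$, set $z_v=1_{v\in T}$ and give each $\pi$ the value of one end of its edge.
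Then \eqref{eq:center} is an equality.
Let $M_T\ge M\mu(T)$ be the number of probes of vertices in $T$.
Obtain $\bm\alpha\in\cB$ from $\bm q$ by adding $r/\sqrt{M_T}$ on each of their probe pairs, with $\bm\alpha=\bm q$ if $M_T=0$.
Then $f_{\bm\alpha}(\bm z)=f_{\bm q}(\bm z)+r\sqrt{M_T}\ge f_{\bm q}(\bm z)+\sqrt{\mu(T)}$.
\end{proof}

\subsection{Proof of (ii)}

Consider graphs with rational edge weights $\omega$, normalized so that the weighted degrees $\mu(v)$ sum to $1$.
Theorem~3.5 of \citet{raghavendra2012}, applied with four parts, gives the following.
Under SSEH, for all sufficiently small $\nu>0$ and all $\gamma>0$, it is NP-hard to distinguish these cases:
\begin{itemize}
 \item \textsc{Yes}: some $T$ has $\mu(T)=\frac14$ and $\omega(\partial T)\le\nu$.
 \item \textsc{No}: every $T$ with $0<\mu(T)<1$ has $\omega(\partial T)\ge\Pr[X\ge\tau>Y]-\gamma$.
 Here $X,Y$ are standard Gaussians with correlation $\rho=1-\nu/2$, and $\tau$ is defined by $\Pr[X\ge\tau]=\mu(T)$.
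\end{itemize}

Fix a rational $\delta\in(0,\frac14)$ such that
\begin{equation}\label{eq:delta}
 2\kappa\sqrt\delta+\bigl(\tfrac14-\varepsilon\bigr)\sqrt{1+\delta}<\tfrac14-\delta .
\end{equation}
If $\mu(T)\in[\delta,1-\delta]$, then $|\tau|\le\tau_\delta$ for a constant $\tau_\delta$.
Write $Y=\rho X+\sqrt{1-\rho^2}\,Z$ with an independent standard Gaussian $Z$, and note that $\sqrt{1-\rho^2}\ge\sqrt\nu/2$ for $\nu\le1$.
On the event $\{\tau\le X\le\tau+\sqrt\nu,\ Z\le-6\}$, we have
\[
 Y\le\tau+\sqrt\nu+\tfrac\nu2(\tau_\delta+1)-3\sqrt\nu<\tau
\]
for small $\nu$.
This event has probability at least $2c_\delta\sqrt\nu$, where $c_\delta>0$ depends only on $\delta$.
Choose a sufficiently small rational $\nu\le(\delta c_\delta)^2$, put $\gamma=c_\delta\sqrt\nu$, and multiply $\omega$ by $\delta/\nu$ while keeping $\mu$ fixed.
After this scaling, the \textsc{Yes} set has $\omega(\partial T)\le\delta$.
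In the \textsc{No} case, every $T$ with $\mu(T)\in[\delta,1-\delta]$ has $\omega(\partial T)\ge1$.

In the \textsc{Yes} case, $\Lambda\ge\frac14-\delta$.
In the \textsc{No} case, $\Lambda\le\sqrt\delta$, because $\sqrt u-u\le\min\{\sqrt u,\ 1-u,\ \frac14\}$ for $u\in[0,1]$.
Now apply Lemma~\ref{lmm:gadget}.
A criterion as in (ii) is at least $\frac14-\delta$ in the \textsc{Yes} case, and at most the left-hand side of \eqref{eq:delta} in the \textsc{No} case.
It would therefore distinguish them. \qed

\subsection{Proof of (iii)}

Given a graph with an even number $N$ of vertices and an integer $0\le W\le N^2$, it is NP-hard to decide whether its minimum bisection width $W^\star$ is at most $W$ \citep{garey1976}.
Give each vertex mass $1/(2N)$ and each edge weight $\omega_0=1/(9N^4)$.
Recall that $\sqrt u-u=\frac14-(\sqrt u-\frac12)^2$.
If $|T|\ne N/2$, then
\[
 \bigl|\sqrt{\mu(T)}-\tfrac12\bigr|=\frac{|\mu(T)-\frac14|}{\sqrt{\mu(T)}+\frac12}\ge\frac1{3N},
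\]
so the value of $T$ in the definition of $\Lambda$ is at most $\frac14-\omega_0N^2$.
Since $W^\star\le N^2/4$, it follows that $\Lambda=\frac14-\omega_0W^\star$.
Apply Lemma~\ref{lmm:gadget} with $\delta=\omega_0^2/4$, and put $\lambda=\frac14-\omega_0(W+\frac12)>0$.
Then $\Ideal(k|\bm q,r)>\lambda$ if and only if $W^\star\le W$. \qed

\section{Proof of Theorem~\ref{thm:sep} (Exponential Separation)}

\paragraph{The instance.}
Let $d=n/4$, $L=1$, $U\in[0,1]$ and $\eta=3/5$.
For each $j\in[d]$, form a block of four graphs.
\begin{itemize}
 \item $Q_j$ is a star with center labeled $\mathsf o$ and one leaf for each label in $[d]\setminus\{j\}$.
 \item $P_j$ is $Q_j$ with an additional leaf labeled $\oplus$ attached to the center.
 \item $P'_j$ is a single vertex labeled $\oplus$, and $Q'_j$ is a single vertex labeled $\ominus$.
\end{itemize}
The graphs $P_j,P'_j$ form class $1$, and the graphs $Q_j,Q'_j$ form class $2$.
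The $\cD$-pairs of a block are the arcs of the cycle $P_j\to Q_j\to P'_j\to Q'_j\to P_j$.
The $\cS$-neighbor of a graph is the other graph of its class in the same block.

The subgraph $\oplus$ occurs exactly in class $1$.
Any other subgraph occurs only among the $P_j$ and $Q_j$, or only among the $Q'_j$.
A subset of $\{P_j,Q_j\}$ or of $\{Q'_j\}$ separates at most two arcs of the cycle.
Hence, if $\bm\alpha$ equals $\beta$ on $\cD$ and $0$ on $\cS$, then
\begin{equation}\label{eq:two}
 \bm C_{\oplus,:}\bm\alpha=4d\beta,\qquad
 \Ideal(k|\bm\alpha,0)\le2d\beta\quad\text{for }k\ne\oplus .
\end{equation}

\paragraph{Its solution.}
For $\lambda\in(0,8d]$, let $\hat m\in[0,1)$ solve $\lambda(1+\eta\hat m)=8d(1-\hat m)$, and put $\beta=2(1-\hat m)$.
Then
\begin{equation}\label{eq:lam}
 \lambda=\frac{4d\beta}{1+\frac35\hat m}>\frac52\,d\beta .
\end{equation}
Let $m^\star_\oplus=\hat m$, let all other weights be zero, and let $\bm\alpha^\star$ equal $\beta$ on $\cD$ and $0$ on $\cS$.
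The vector $\bm C^\top\bm m^\star$ equals $\hat m$ on $\cD$ and $0$ on $\cS$, which gives the first condition in \eqref{eq:kkt}.
The second follows from \eqref{eq:two} and \eqref{eq:lam}.
These are therefore the optimal solutions, and $\lambda_{\max}=8d$.

\paragraph{(i)}
If $\lambda\le\lambda_{\max}/9$, then $\hat m\ge5/6$, and \eqref{eq:lam} gives $\lambda\le\frac83d\beta$.
For $I\subseteq[d]$ with $|I|\le d/10$, let $H_I$ be the star with center $\mathsf o$ and leaf labels $I$.
It occurs exactly in the graphs $P_j$ and $Q_j$ with $j\notin I$.
In each such block, the samples $P_j$, $Q_j$ and $Q'_j$ each contribute $\beta$ to \eqref{eq:abin}.
Thus the node $k$ of $H_I$ satisfies
\[
 a_k(\bm\alpha^\star)=3\beta(d-|I|)\ge2.7\,d\beta>\lambda .
\]
The function $a_k$ in \eqref{eq:abin} is a maximum of linear forms whose coefficients are bounded in absolute value by the $h_e$.
It is therefore $b_k$-Lipschitz, and every safe sphere satisfies
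\[
 \Prune(k|\bm q,r)=a_k(\bm q)+rb_k\ge a_k(\bm\alpha^\star)>\lambda .
\]
An ancestor of $H_I$ is either a star $H_{I'}$ with $I'\subseteq I$, or a single vertex labeled $j\in I$, which has the same features as $H_{\{j\}}$.
Hence no ancestor is pruned, and SP expands every $H_I$.
These nodes have different feature vectors, and their number is at least $\binom d{d/10}\ge10^{d/10}=10^{n/40}$.

\paragraph{(ii)}
Let $\beta_0$ be the value of $\beta$ at $\lambda_0$, and let $R=\lambda/\lambda_0\in[0.9,1]$.
The center in \eqref{eq:rrpb} equals $\frac{1+R}2\beta_0$ on $\cD$ and $0$ on $\cS$, and the radius is $(1-R)\beta_0\sqrt d$.
There are $8d$ pairs, so $b_k\le3\sqrt d$.
For $k\ne\oplus$, we combine \eqref{eq:dom}, Lemma~\ref{lmm:flow}(ii) with $c=2$, and \eqref{eq:two} to obtain
\[
 \Cut(k|\bm q_\lambda,r_\lambda)\le(1+R)\,d\beta_0+3(1-R)\,d\beta_0\le2.2\,d\beta_0 .
\]
By \eqref{eq:lam}, $\lambda=R\lambda_0>2.25\,d\beta_0$.
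Thus CP expands no node other than $\oplus$.
It visits the $d+3$ single vertices and at most one child of $\oplus$, namely the edge joining $\oplus$ to $\mathsf o$. \qed

\end{document}
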